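# Which Hypotheses Does a PAG Score Need? Near-Minimum Complete Sets at Every Conditioning Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under latent confounding, the conditional independencies of order at most $r$ are summarized by a partial ancestral graph, the $r$-PAG. Ribeiro and Heider score a candidate $r$-PAG by the posterior probability of a set of (in)dependence hypotheses that identifies it. For every edge, their set contains one hypothesis per conditioning set of size at most $r$. We determine which of these are needed, for every $r$ and every $r$-PAG on $p$ variables. Once $O((r+1)p^2)$ basic hypotheses are fixed, the relevant edge hypotheses fall into $\mu$ disjoint classes, and the $r$-PAG is identified if and only if each class is represented. No set of hypotheses of order at most $r$ identifies it with fewer than $\mu/(4p)$ members. For bounded degree, $\mu=O(p)$. The proof classifies the maximal submodels that the basic hypotheses fail to exclude. We also show that raising $r$ by one can reduce the minimum number of hypotheses from exponential to polynomial.

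## I. Introduction

When a structural causal model [1] has unmeasured common causes, conditional independencies determine it only up to a Markov equivalence class (MEC) of maximal ancestral graphs (MAGs) [2]. The Fast Causal Inference (FCI) algorithm [3], [4] recovers the partial ancestral graph (PAG) of this class. Tests with large conditioning sets have little power, so one often stops at size $r$, as Anytime FCI does [5]. The result is an $r$-PAG.

The dcFCI algorithm of Ribeiro and Heider [6] evaluates a candidate $r$-PAG by the posterior probability of a conjunction of hypotheses. Their Score Completeness theorem [6, Theorem 1] states that this set is sufficient and necessary for identifying the candidate. If the candidate has $p$ vertices and edge set $E$, the set has at least $|E|\,T_r$ members, where
$$T_r=\sum_{j=0}^{r}\binom{p-2}{j}.$$
Each member costs a test and lowers the Fréchet lower bound on the score. The necessity argument in [6] removes a relation from the sets of several PAGs at once. It does not show that the set of a given PAG cannot be reduced.

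The closest results on how far it can be reduced concern DAGs. Zhang, Shiragur and Uhler [7] verify the MEC of a DAG with $\exp(O(s+\log p))$ tests, where $s$ is the size of its largest undirected clique. They prove a lower bound of $\exp(\Omega(s))$, sharpened to $2^s-s-1$ in [8]. These results allow no latent confounders and do not limit the order of the tests. The upper bound rests on Chickering's theorem [9], by which every maximal proper submodel lacks exactly one edge. At bounded order this property fails. Appendix B discusses earlier work further.

This paper makes the following contributions.

1. We characterize exactly which selections of edge hypotheses identify an $r$-PAG, given a basic set of polynomial size (Theorem 1a).
2. We prove that, apart from the basic set, the resulting number of hypotheses is within a factor $4p$ of the minimum for every individual $r$-PAG (Theorem 1b).
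3. For bounded degree, we replace the $|E|\,T_r$ or more hypotheses of [6] by $O((r+1)p^2)$, all of order at most $r$ (Theorem 1c).
4. We prove an exponential gap between consecutive orders (Theorem 2). Hence the minimum at bounded order cannot be inferred from the minimum for unrestricted tests.
5. We give an algorithm that constructs the set (Theorem 3).

## II. Illustrative Example

The running example of [6] is the PAG
$$x\;\circ\!\!\to a\leftarrow\!\!\circ\; b,\qquad a\to y\leftarrow b.$$
For $r=2$, the set in [6] has 21 hypotheses. The following eight already identify this PAG:
$$x\perp b,\qquad x\perp y\mid a,b,\qquad x\not\perp y\mid a,\qquad x\not\perp y\mid b,$$
$$a\not\perp x,\qquad a\not\perp b,\qquad y\not\perp x,\qquad y\not\perp b.$$
They form the basic set of Definition 2. By Proposition 2 and Theorem 1, it suffices to check that deleting any edge from any MAG in the class violates one of them. Deleting $xa$, $ba$, $ay$ or $by$ gives $a\perp x$, $a\perp b$, $y\perp x$ or $x\perp y\mid a$, respectively.

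The complete graph is the opposite extreme. Each statement $x\perp y\mid Z$ is the only separation of some DAG, so no edge hypothesis can be dropped. The right set therefore depends on the individual PAG.

## III. Background

### A. Notation and Terminology

Graphs have vertex set $V$, with $|V|=p\ge2$. Edges are directed or bidirected, with at most one per pair. We write $An_M(S)$ for the ancestors of $S$ in $M$, including $S$, and call $S$ *ancestral* if $An_M(S)=S$. Separation means m-separation.

A *hypothesis* is a statement $x\perp y\mid Z$ or $x\not\perp y\mid Z$. Its *order* is $|Z|$. A graph satisfies it if it is true when $\perp$ is read as separation.

For ancestral graphs, $M\le M'$ means that every separation of $M'$ holds in $M$. This is the case when $M$ arises from $M'$ by deleting edges. We write $M\equiv M'$ for Markov equivalence, and $M\equiv_r M'$ if the two graphs satisfy the same hypotheses of order at most $r$.

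### B. $r$-PAGs and Complete Sets of Hypotheses

A MAG is *$r$-closed* if each non-adjacent pair has a separator of size at most $r$. The following construction is due to Kocaoglu [10] for DAGs.

**Proposition 1.** *Every ancestral graph $M$ is a subgraph of an $r$-closed MAG $\overline M\equiv_r M$ with the same ancestor relation. If $G,G'$ are $r$-closed and $G\equiv_rG'$, then $G\equiv G'$.*

The *$r$-PAG of $M$* is the PAG of $\overline M$. It is the graph obtained by removing every edge that has a separator of size at most $r$ and then applying the FCI rules.

**Definition 1.** A set of hypotheses of order at most $r$ is *complete* for an $r$-PAG $\mathcal P$ if the ancestral graphs satisfying it are exactly those with $r$-PAG $\mathcal P$.

From now on, fix an $r$-PAG $\mathcal P$ and a MAG $G$ in its class. Let $E$ be the set of adjacent pairs, $N(y)$ the neighbours of $y$, and $\Delta$ the maximum degree. A graph $M$ has $r$-PAG $\mathcal P$ exactly when $M\equiv_rG$.

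An *edge hypothesis* is a statement $x\not\perp y\mid Z$ with $xy\in E$ and $|Z|\le r$. The set in [6] contains all edge hypotheses, together with hypotheses for all minimal separators and all colliders with order.

## IV. A Near-Minimum PAG Score

All proofs are in Appendix C.

### A. The Basic Hypotheses

For each non-adjacent pair $u,v$, choose a minimum-size separator $Z_{uv}$ in $G$. Call an ordered pair $(w,w')$ of adjacent vertices *refuted* if there are a chosen separator $Z$ and vertices $s,t$, with $w,s,t$ distinct and outside $Z$, such that in $G$
$$s\perp t\mid Z,\qquad w'\in Z\cup\{s\},\qquad w\not\perp s\mid Z,\qquad w\not\perp t\mid Z. \tag{1}$$
This pattern rules out an edge $w\to w'$; it is a form of a rule used by Claassen and Heskes [11]. Fix one witness $(s,t,Z)$ for each refuted pair. Let $\sqsubseteq$ be the reflexive and transitive closure of the set of adjacent ordered pairs that are not refuted.

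**Definition 2.** The *basic set* $\mathbf B$ consists of

- $u\perp v\mid Z_{uv}$, for each non-adjacent pair;
- $u\not\perp v\mid Z_{uv}\setminus\{z\}$, for each such pair and each $z\in Z_{uv}$;
- the two dependencies in (1), for each refuted pair and its witness.

All these hypotheses hold in $G$ and have order at most $r$. There are at most $r+1$ per non-adjacent pair and four per edge, so
$$|\mathbf B|\le\max\{r+1,4\}\binom p2 .$$

### B. The Alternatives That Remain

**Definition 3.** A *rival* is an ancestral graph $M\le G$ with $M\not\equiv_rG$. A rival is *critical* if it satisfies $\mathbf B$ and is maximal among rivals under $\le$. Let $\mu$ be the number of critical rivals up to Markov equivalence.

We represent each critical rival by a MAG $M$ and write $F(M)\subseteq E$ for the edges it lacks.

**Proposition 2 (Structure).** *Every critical rival is equivalent to an $r$-closed MAG $M$ obtained from some MAG $G'\equiv G$ by deleting either*

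1. *a single edge, or*
2. *the directed edges $x\to y$, $x\in D$, for one vertex $y$ and a set $D\subseteq An_M(y)$ with $|D|\ge2$.*

In the second case we call $M$ a *star rival* with *centre* $y$.

The set $D$ can be recovered from a single separation. Call $w\in B$ *free in $B\subseteq V$* if both of the following hold:

- $\mathcal P$ has no directed edge from $w$ into $B$;
- whenever $w\in Z_{uv}$, some $s\in\{u,v\}\setminus B$ has $w\sqsubseteq s$.

Starting from $B=V$, delete free vertices outside a given set $S$, one at a time, for as long as possible. Call the remaining set $\operatorname{cl}(S)$. Put
$$D(x,y,Z)=\{x\}\cup\bigl\{x'\in N(y)\cap\operatorname{cl}(Z\cup\{x,y\}) : x'\notin Z\cup\{x\},\ x'\not\perp_G x\mid Z\bigr\}.$$

**Proposition 3 (Uniqueness).** *Let $xy\in E$ and $|Z|\le r$. Up to equivalence, at most one critical rival satisfies $x\perp y\mid Z$. If it is a star rival with centre $y$, then $D=D(x,y,Z)$.*

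A hypothesis about a non-adjacent pair may exclude several critical rivals, but not many.

**Proposition 4.** *A hypothesis of order at most $r$ that holds in $G$ fails in at most $4(p-1)$ inequivalent critical rivals.*

### C. Completeness and Optimality

Let $M_1,\dots,M_\mu$ be the critical rivals, and let $\mathbf C_i$ be the set of edge hypotheses that fail in $M_i$.

**Theorem 1 (Exact Score Completeness).** *For every $r$ and every $r$-PAG $\mathcal P$, the classes $\mathbf C_1,\dots,\mathbf C_\mu$ are nonempty and pairwise disjoint. Moreover:*

*(a) For a set $\mathbf T$ of edge hypotheses, $\mathbf B\cup\mathbf T$ is complete if and only if $\mathbf T$ meets every $\mathbf C_i$.*

*(b) The minimum size $\tau_r(\mathcal P)$ of a complete set, whether or not it contains $\mathbf B$, satisfies*
$$\frac{\mu}{4p}\ \le\ \tau_r(\mathcal P)\ \le\ \mu+\max\{r+1,4\}\binom p2 .$$

*(c) $\mu\le p\Delta4^{\Delta}$.*

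Let $\mathbf H^*$ consist of $\mathbf B$ and one member of each class. Each of these $\mu$ members is necessary in the strict sense: without it, a graph with a different $r$-PAG satisfies all the remaining hypotheses.

**Corollary 1.** *Suppose the prior is concentrated on distributions whose independencies of order at most $r$ are those of an ancestral graph. Given data $\mathcal D$, the score $P(\mathbf H^*\mid\mathcal D)$ equals the posterior probability that the $r$-PAG is $\mathcal P$. It has the Fréchet lower bound*
$$1-\sum_{h\in\mathbf H^*}\bigl(1-P(h\mid\mathcal D)\bigr).$$
*Among complete sets $\mathbf B\cup\mathbf T$, this bound is maximized by taking a most probable member of each class.*

The minimum depends sharply on the permitted order.

**Theorem 2 (Gap Between Consecutive Orders).** *For $n\ge3$, $p=4n+3$ and $r=2n+1$, there is a PAG $\mathcal P$ that is both an $r$-PAG and an $(r+1)$-PAG, with*
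$$\tau_r(\mathcal P)\ge2^n\qquad\text{and}\qquad\tau_{r+1}(\mathcal P)=O(n^3).$$

## V. Constructing the Hypothesis Set

To *try* a nonempty set $F\subseteq E$ with a set $Z$, assign the separator $Z$ to each pair in $F$, and $Z_{uv}$ to each non-adjacent pair of $G$. Orient the skeleton $E\setminus F$ by the procedure (B4) of Appendix A. Accept the result if it is an $r$-closed MAG satisfying $\mathbf B$.

**Algorithm 1.** Input: $\mathcal P$ and $r$.

1. Compute a MAG $G$ in $\mathcal P$, the separators $Z_{uv}$, the relation $\sqsubseteq$ and the set $\mathbf B$.
2. For each ordered adjacent pair $(x,y)$ and each $Z\subseteq V\setminus\{x,y\}$ with $|Z|\le r$, try $F=\{xy\}$ and $F=\{x'y:x'\in D(x,y,Z)\}$ with $Z$.
3. Keep the accepted graphs that are maximal under $\le$, one per equivalence class.
4. For each kept graph, choose a missing edge $xy\in E$ and a minimum separator $Z$ of $x,y$ in that graph. Return $\mathbf B$ together with these hypotheses $x\not\perp y\mid Z$.

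When $\Delta$ is small, replace Step 2 as follows. For each edge $xy$, try $\{xy\}$ with every subset of $(N(x)\cup N(y))\setminus\{x,y\}$. For each $y$ and all disjoint $D,Q\subseteq N(y)$ with $|D|\ge2$, try $\{xy:x\in D\}$ with $Q$.

**Theorem 3.** *Both versions return $\mathbf B$ and exactly one member of each $\mathbf C_i$. The faster one runs in time polynomial in $p$ and $\min\{T_r,2^\Delta\}$.*

The algorithm works on the graph alone and performs no statistical tests.

## VI. Conclusion, Limitations, and Future Work

The hypotheses needed to identify an $r$-PAG are governed by its critical rivals. Each lacks one edge or a star of edges, and no two violate the same edge hypothesis. This yields an exact completeness criterion and a near-minimum set for every PAG and every order.

The optimality holds up to the factor $4p$ and the basic set, which may itself contain redundancies. We do not treat selection bias, and Corollary 1 assumes faithfulness up to order $r$. We have not studied the finite-sample behaviour of dcFCI with the reduced score. Whether the set can always be constructed in time polynomial in $p$ and $\mu$ is left open.

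## References

[1] J. Pearl, *Causality*. Cambridge University Press, 2000.

[2] T. Richardson and P. Spirtes, "Ancestral graph Markov models," *Ann. Statist.* 30, 2002.

[3] P. Spirtes, C. Glymour and R. Scheines, *Causation, Prediction, and Search*, 2nd ed. MIT Press, 2000.

[4] Jiji Zhang, "On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias," *Artif. Intell.* 172, 2008.

[5] P. Spirtes, "An anytime algorithm for causal inference," AISTATS, 2001.

[6] A. H. Ribeiro and D. Heider, "dcFCI: Robust causal discovery under latent confounding, unfaithfulness, and mixed data," arXiv:2505.06542, 2025.

[7] Jiaqi Zhang, K. Shiragur and C. Uhler, "Membership testing in Markov equivalence classes via independence query oracles," arXiv:2403.05759, 2024.

[8] M. Franquesa Monés, Jiaqi Zhang and C. Uhler, "On the number of conditional independence tests in constraint-based causal discovery," arXiv:2603.21844, 2026.

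[9] D. M. Chickering, "Optimal structure identification with greedy search," *J. Mach. Learn. Res.* 3, 2002.

[10] M. Kocaoglu, "Characterization and learning of causal graphs with small conditioning sets," arXiv:2301.09028, 2023.

[11] T. Claassen and T. Heskes, "A logical characterization of constraint-based causal discovery," UAI, 2011.

[12] P. Spirtes, T. Richardson, C. Meek, R. Scheines and C. Glymour, "Using path diagrams as a structural equation modeling tool," *Sociol. Methods Res.* 27, 1998.

[13] B. van der Zander, M. Liśkiewicz and J. Textor, "Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework," *Artif. Intell.* 270, 2019.

[14] S. Goldman and M. Kearns, "On the complexity of teaching," *J. Comput. Syst. Sci.* 50, 1995.

[15] R. A. Ali, T. Richardson and P. Spirtes, "Markov equivalence for ancestral graphs," *Ann. Statist.* 37, 2009.

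[16] C. Meek and K. Sadeghi, "Characterizing and identifying separable graphical models," arXiv:2607.01057, 2026.

[17] J. Pearl and P. Meshkat, "Testing regression models with fewer regressors," AISTATS, 1999.

[18] T. Boege, T. Kahle, A. Kretschmer and F. Röttger, "The geometry of Gaussian double Markovian distributions," arXiv:2107.00134, 2021.

[19] J. Tian, A. Paz and J. Pearl, "Finding minimal d-separators," UCLA technical report, 1998.

[20] D. I. Bernstein, B. Saeed, C. Squires and C. Uhler, "Ordering-based causal structure learning in the presence of latent variables," AISTATS, 2020.

## Appendix A. Basic Concepts and Definitions

A graph is *ancestral* if it has no directed cycle and no bidirected edge between a vertex and one of its ancestors. A path is *connecting given $Z$* if its non-colliders lie outside $Z$ and its colliders lie in $An(Z)$. The set $Z$ *separates* two vertices outside it if no such path joins them. A *MAG* is an ancestral graph in which every non-adjacent pair has a separator. Its PAG shows the edge marks common to all equivalent MAGs. A *collider path* has only colliders as inner vertices; a single edge counts as one.

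We use the following known facts.

**(B1)** [2] Two sets are separated exactly when all their pairs are, and separation obeys weak union. A connecting path for $u,v$ given $Z$ lies in $An(Z\cup\{u,v\})$. Hence, for an ancestral set $A$, the graph $M$ and its induced subgraph $M[A]$ have the same separations within $A$. Passing to any subgraph preserves the separations among the remaining vertices.

**(B2)** [2, Theorem 3.18] If $u\perp v\mid Z$ in $M$ and $A=An(Z\cup\{u,v\})$, then $A\setminus Z$ splits into sets $L\ni u$ and $R\ni v$ that no collider path of $M[A]$ joins.

**(B3)** [12] Let $\Sigma_M=(I-\Lambda)^{-\top}\Omega(I-\Lambda)^{-1}$. Here $\Lambda$ has a free entry for each directed edge of $M$. The positive definite matrix $\Omega$ has a free diagonal and a free symmetric entry for each bidirected edge. All other entries are zero. Put $f_{uv|Z}(\Sigma)=\det\Sigma_{(u,Z),(v,Z)}$. Then the polynomial $f_{uv|Z}(\Sigma_M)$ vanishes identically if and only if $u\perp v\mid Z$ in $M$.

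**(B4)** [4] From the skeleton of a MAG and one separator per non-adjacent pair, an equivalent MAG is obtained in polynomial time. One applies the FCI rules R0–R4, turns each $\circ\!\!\to$ into $\to$, and orients the remaining circle edges acyclically without unshielded colliders. The rules consult the separator of $u,v$ only if $u,v$ have a common neighbour, and only to ask whether it contains a given neighbour of $u$ or $v$.

**(B5)** [13] In ancestral graphs, separation can be tested and minimum separators found in polynomial time.

## Appendix B. Related Work

*Identifying sets.* A complete set is a teaching set in the sense of Goldman and Kearns [14]. The plan of first certifying model inclusion and then excluding the maximal submodels comes from [7]. The characterizations of Markov equivalence in [15], [16] require equal adjacencies, and do not address which dependencies certify them. Bases of independencies with one separator per non-adjacent pair are studied in [17], [13].

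*Borrowed tools.* We claim no novelty for Lemmas 1–3, which are proved for completeness. Lemma 1 linearizes minors at the identity matrix, a device used in [18]. Lemma 3a is known from [19], [13]. The two ancestral inferences behind Definition 2 appear in [11], and the second also underlies the induced arrowheads of [16]. Orienting a skeleton by a partial order follows [20]. The search for a discriminating subpath in Lemma 7 follows [15].

## Appendix C. Proofs of Propositions and Theorems

### Preliminary lemmas

**Lemma 1.** *Let $M'$ be a MAG and $M$ an ancestral graph. If every non-adjacent pair of $M'$ has a separator valid in both graphs, then $M\le M'$. If they also have the same skeleton, then $M\equiv M'$.*

*Proof.* At $(\Lambda,\Omega)=(0,I)$, the differential of $\Sigma_M$ sends the parameter of an edge $uv$ to the entry $\sigma_{uv}$, and the diagonal of $\Omega$ to the diagonal of $\Sigma$. Thus $\Sigma_M$ parametrizes a germ $\mathcal N_M$ of an analytic manifold at $I$. Its tangent space is given by $\sigma_{uv}=0$ for the non-adjacent pairs of $M$.

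We have $f_{uv|Z}(\Sigma)=\sigma_{uv}+O(\|\Sigma-I\|^2)$. Choose any one separator for each non-adjacent pair of $M'$. The corresponding minors have independent differentials at $I$. Their common zero set is therefore a manifold germ of the same dimension as $\mathcal N_{M'}$, and it contains $\mathcal N_{M'}$ by (B3). Hence
$$\mathcal N_{M'}\ \text{is the common zero set of these minors near } I. \tag{2}$$

Choosing separators valid in both graphs gives $\mathcal N_M\subseteq\mathcal N_{M'}$. A polynomial that vanishes on an open set vanishes identically, so (B3) gives $M\le M'$. If the skeletons agree, then $M$ is a MAG and the roles can be exchanged. ∎

Call a two-colouring of an ancestral set $A\supseteq Z$ *$Z$-proper* if every edge of $M[A]$ with differently coloured ends is directed and has its tail in $Z$.

**Lemma 2.** *If $u,v\notin Z$ have different colours in a $Z$-proper colouring, then $u\perp v\mid Z$. Conversely, if $u\perp v\mid Z$, then $An(Z\cup\{u,v\})$ has such a colouring.*

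*Proof.* A connecting path would stay in $A$ and contain an edge with differently coloured ends. The tail of this edge would be a non-collider in $Z$, which is impossible.

For the converse, take $A,L,R$ from (B2). Let $K$ be a connected component of the bidirected edges of $M[A]$. Any two vertices among $K$ and its parents are joined by a collider path, so these vertices cannot meet both $L$ and $R$. Colour $K$ red if they meet $L$, and blue otherwise. This colouring is $Z$-proper, with $L$ red and $R$ blue. ∎

**Lemma 3.** *The following hold in an ancestral graph $M$.*

*(a) Suppose $u\perp v\mid Z$. Then every $Z'$ with $Z\cap An(u,v)\subseteq Z'\subseteq An(u,v)\setminus\{u,v\}$ separates $u,v$. If no set $Z\setminus\{z\}$ with $z\in Z$ separates them, then $Z\subseteq An(u,v)$.*

*(b) If $u\perp v\mid Z$, then $Z$ separates every other vertex of $An(Z\cup\{u,v\})\setminus Z$ from $u$ or from $v$.*

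*(c) Insert an edge between non-adjacent $x,y$, directed from ancestor to descendant if they are so related, and bidirected otherwise. If this destroys a separation given $Z$, then $(Z\cap An(x,y))\setminus\{x,y\}$ separates $x,y$ in $M$.*

*(d) Let $A\ni y$ be ancestral, and suppose all neighbours of $y$ in $A$ belong to its parent set $Q$. Let $Z\subseteq A\setminus\{y\}$ and $x\in A\setminus(Z\cup Q\cup\{y\})$. Then $x\perp y\mid Z$ if and only if $x\perp Q\setminus Z\mid Z$.*

*Proof.* For (a)–(c), take the colouring that Lemma 2 provides for the given separation.

(a) Its restriction to $An(u,v)$ is $Z'$-proper. If $Z\not\subseteq An(u,v)$, some $z\in Z$ has no child in the coloured set, and the colouring is $(Z\setminus\{z\})$-proper.

(b) The vertex differs in colour from $u$ or from $v$.

(c) The insertion does not change the ancestor relation, and the colouring must cease to be proper. So $x,y$ have different colours, and if the new edge is directed, its tail is outside $Z$. Restrict the colouring to $An(x,y)$. Any of $x,y$ that lies in $Z$ has no child there and can be dropped from $Z$.

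(d) The connecting paths from $x$ to $y$ are exactly the connecting paths from $x$ to some $q\in Q\setminus Z$, followed by $q\to y$. ∎

### Proof of Proposition 1

Insert, one at a time and oriented as in Lemma 3c, all missing edges whose ends have no separator of size at most $r$. The graph stays ancestral with the same ancestor relation. By Lemma 3c, no separation of order at most $r$ is lost. The result is $\overline M$. The second claim follows from Lemma 1. ∎

### Consequences of the basic set

**Lemma 4.** *(a) Let $M$ be an ancestral graph satisfying $\mathbf B$. Then $M\le G$, every edge of $M$ lies in $E$, and $Z_{uv}\subseteq An_M(u,v)$. Moreover, $w\in An_M(w')$ implies $w\sqsubseteq w'$.*

*(b) Let $u,v$ be non-adjacent in $G$, and let $Z_{uv}\subseteq Z'\subseteq V\setminus\{u,v\}$. If every $w\in Z'$ has $w\sqsubseteq u$ or $w\sqsubseteq v$, then $u\perp_Gv\mid Z'$.*

*Proof.* (a) The first three claims follow from Lemmas 1 and 3a. Suppose $w\to w'$ in $M$ for a refuted pair. All of (1) holds in $M$, and $w\in An_M(Z\cup\{s\})$. This contradicts Lemma 3b.

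(b) Put $Z=Z_{uv}$. For $w\notin Z$, let $\Gamma(w)$ consist of $w$ and all $t\notin Z$ with $w\not\perp_Gt\mid Z$. Let $(w,w')$ be adjacent and not refuted, with $w\notin Z$. By (1):

- if $w'\notin Z$, then $\Gamma(w)\subseteq\Gamma(w')$, since any $t\in\Gamma(w)\setminus\Gamma(w')$ gives a witness with $s=w'$;
- if $w'\in Z$, then $Z$ separates no two members of $\Gamma(w)$.

Let $W=(Z'\setminus Z)\cup\{u,v\}$. From $w\in W$, follow unrefuted pairs up to the first vertex in $Z\cup\{u,v\}$. We find that $\Gamma(w)\subseteq\Gamma(u)$, or $\Gamma(w)\subseteq\Gamma(v)$, or $Z$ separates no two members of $\Gamma(w)$.

If $w\in\Gamma(u)$, then $u\in\Gamma(w)$. The second alternative is then impossible, and the third implies the first. So $Z$ separates $W\cap\Gamma(u)$ from $W\setminus\Gamma(u)$, which contains $v$. Weak union finishes the proof. ∎

Let $\pi$ be a partial order on $V$, with strict part $<$. Write
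$$\pi(u,v)=\{w:w\le u\text{ or }w\le v\},\qquad\pi^\circ(u,v)=\pi(u,v)\setminus\{u,v\}.$$
The graph $M_\pi$ has the skeleton of $M$, with $u\to v$ if $u<v$ and $u\leftrightarrow v$ if $u,v$ are incomparable. It is ancestral, and every down-set of $\pi$ is ancestral in it.

A *$\pi$-path* is a bidirected path between non-adjacent vertices $u,v$ that lies in $\pi(u,v)$. Call $\pi$ *admissible* if it is contained in $\sqsubseteq$ and $Z_{uv}\subseteq\pi(u,v)$ for all non-adjacent pairs of $G$.

**Lemma 5.** *(a) In $M_\pi$, a non-adjacent pair $u,v$ is separated by $\pi^\circ(u,v)$ if and only if no $\pi$-path joins it.*

*(b) If $\pi$ is admissible, then $u\perp_Gv\mid\pi^\circ(u,v)$ for every non-adjacent pair of $G$. If also the edges of $M_\pi$ lie in $E$ and no such pair is joined by a $\pi$-path in $M_\pi$, then $M_\pi\le G$.*

*Proof.* (a) The connecting paths are the collider paths inside $\pi(u,v)$. If $u<v$, there are none, since every edge at $v$ in this set is directed into $v$. If $u,v$ are incomparable, neither has a child in the set, so these paths are bidirected.

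(b) Combine Lemma 4b, part (a) and Lemma 1. ∎

### Proof of Proposition 2

Let $M$ be a critical rival. By Lemma 1, $\overline M\le G$, so $\overline M$ is a rival above $M$. By maximality we may take $M=\overline M$. The set $F=F(M)$ is nonempty, again by Lemma 1.

Call $e\in F$ *restorable* if, for some orientation of $e$, the graph $M+e$ is ancestral and $M+e\le G$. Maximality then forces $M+e\equiv_rG$.

**Step 1: after passing to an equivalent MAG, some edge is restorable.**

Consider the admissible orders $\pi$ that contain the ancestor order of $M$ and satisfy
$$u\perp_Mv\mid\pi^\circ(u,v)\quad\text{for every non-adjacent pair of }M. \tag{3}$$
The ancestor order is one of them, by Lemmas 3a and 4a. Take a maximal one.

Every bidirected edge of $M_\pi$ is bidirected in $M$, so by (3) the graph $M_\pi$ has no $\pi$-path. Lemmas 5a and 1 give $M_\pi\equiv M$. Replace $M$ by $M_\pi$. By Lemma 5b, it suffices to find $e\in F$ whose insertion, oriented by $\pi$, creates no $\pi$-path between a non-adjacent pair of $G$.

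*Case 1: no two $\pi$-incomparable vertices are related by $\sqsubseteq$.* Take any $e\in F$. By Lemma 4a applied to $G$, every bidirected edge of $M+e$ is bidirected in $G$. An offending $\pi$-path would therefore be present in $G$, contradicting Lemma 5b.

*Case 2: there are $\pi$-incomparable vertices $a\sqsubseteq b$.* Choose them to minimize the number of vertices below $a$ plus the number above $b$. Then $a'<a$ implies $a'<b$, and $b<b'$ implies $a<b'$. So $\pi'=\pi\cup\{(a,b)\}$ is an admissible partial order.

By maximality of $\pi$, some non-adjacent pair $e=xy$ of $M$ is not separated in $M$ by $\pi'^\circ(x,y)$. Lemma 5b and $M\le G$ show that $e\in F$. If $x,y$ are $\pi$-comparable, then $e$ is inserted as a directed edge and creates no $\pi$-path.

Suppose they are incomparable. By (3), $\pi'(x,y)\ne\pi(x,y)$. So we may assume $y=b$, and $\pi'(x,y)=\pi(x,y)\cup\{a\}$. This is a down-set of $\pi$. Both $x$ and $y$ are $\pi$-maximal in it, since $x<a$ would imply $x<b$. The path connecting $x,y$ in $M$ is thus bidirected and lies in $\pi'(x,y)$.

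Now suppose $M+e$ had a $\pi$-path between a non-adjacent pair $u,v$ of $G$. It would use $e$. Replacing $e$ by the path just found gives a bidirected walk from $u$ to $v$ in $M$, inside $\pi'(u,v)$. This contradicts $M\le G$ and Lemma 5b for $\pi'$.

**Step 2: all missing edges have the same ancestors.**

Let $e$ be restorable and put $G'=\overline{M+e}$. By Proposition 1, $G'\equiv G$. Since $M$ is a subgraph of $G'$, every $e'\in F$ is restorable, with its orientation in $G'$.

The set $A=An_M(e)$ is ancestral in $M+e$, hence in $G'$, hence in $M+e'$. Suppose an end of $e'$ lay outside $A$. Then $(M+e')[A]=M[A]$. By Lemma 3a, the ends of $e$ would still have a separator of size at most $r$ in $M+e'$. This contradicts $M+e'\equiv_rG$.

Thus $e'\subseteq An_M(e)$ for all $e,e'\in F$, and $A$ does not depend on $e$. A vertex with no child in $M[A]$ is an end of every $e\in F$. If $|F|\ge2$, there is therefore exactly one such vertex $y$, and $A=An_M(y)$. Since $G'$ is ancestral, every edge of $F$ is directed into $y$ in $G'$. ∎

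### Proof of Proposition 3

For a star rival $M$, take $G',y,D$ from Proposition 2. Put $A=An_M(y)=An_{G'}(y)$, and let $Q$ be the parent set of $y$ in $M$. Then $N(y)\cap A=Q\cup D$. The graphs $M$ and $G'$ agree on the ancestral set $A\setminus\{y\}$.

**Lemma 6.** *Suppose a star rival $M$ has a separation given $Z$, with $|Z|\le r$, that fails in $G$. Then $Z\subseteq A\setminus(D\cup\{y\})$. For all distinct $x,x'\in D$,*
$$x\perp_My\mid Z,\qquad x\perp_GQ\setminus Z\mid Z,\qquad x\not\perp_Gx'\mid Z.$$

*Proof.* Inserting $x\to y$ gives a graph $\equiv_rG$, so it destroys the separation. By Lemma 3c, $Z_0=(Z\cap A)\setminus\{x,y\}$ separates $x,y$ in $M$. So does $Z_0\cup\{x'\}$, by Lemma 3a.

By Lemma 3d, the latter separation survives the insertion of $x'\to y$. The resulting graph is $\equiv_rG$, so $|Z_0\cup\{x'\}|>r$. Hence $Z_0=Z$ for every $x\in D$. This proves the inclusion and the first statement.

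The second statement is Lemma 3d. The third also follows from Lemma 3d, because inserting $x'\to y$ destroys $x\perp y\mid Z$. ∎

**Lemma 7.** *Let $\preceq$ be a linear order on $V$, and let $\pi$ be its intersection with $\sqsubseteq$. Suppose $\pi$ is admissible and $u\prec v$ for every directed edge $u\to v$ of $\mathcal P$. Then $G_\pi\equiv G$.*

*Proof.* By Lemmas 5 and 1, it suffices to show that $G_\pi$ has no $\pi$-path. Suppose it has one. Choose its ends $u\prec v$ with $W=\pi(u,v)$ minimal under inclusion. Then choose a shortest $\pi$-path
$$u=w_0\leftrightarrow w_1\leftrightarrow\dots\leftrightarrow w_k\leftrightarrow w_{k+1}=v.$$
All its chords are directed. Its end edges show that $w_1<v$ and $w_k<u$. Hence $k\ge2$, and $u,v$ are both maximal in $W$.

Let $W'$ be either of the down-sets $W\setminus\{u\}$ and $W\setminus\{v\}$. By minimality and Lemma 5, each non-adjacent pair $s,t\in W'$ is separated by $\pi^\circ(s,t)$ in both $G_\pi[W']$ and $G[W']$. Lemma 1 and (B1) then give
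$$\text{every separation of }G\text{ within }W'\text{ holds in }G_\pi. \tag{4}$$

*Claim. If $1\le i\le k$, and $w_i\sqsubseteq w_{i-1}$ or $w_i\sqsubseteq w_{i+1}$, then $i=1$ and $w_2$ is adjacent to $u$.*

Suppose first that $w_{i+1}\to w_{i-1}$ is not an edge of $G_\pi$. Let $j\le i-1$ be the largest index for which $w_j\to w_{i+1}$ is not an edge. It exists because $u$ is maximal in $W$.

The edge $w_{i+1}\to w_j$ is absent too. For $j=i-1$ this was assumed, and for smaller $j$ it would give $w_{j+1}<w_j$. So $w_j$ and $w_{i+1}$ are non-adjacent.

Each of $w_{j+1},\dots,w_i$ is $\sqsubseteq w_j$ or $\sqsubseteq w_{i+1}$. By Lemma 4b, the set
$$Z_{w_jw_{i+1}}\cup\{w_{j+1},\dots,w_i\}$$
separates $w_j,w_{i+1}$ in $G$. The bidirected subpath shows that it does not separate them in $G_\pi$. By admissibility and (4), the subpath must contain both $u$ and $v$. That is, $j=0$ and $i=k$.

Since $k\ge2$, we now have $w_{k-1}\to v$, and so $w_k\sqsubseteq v$. Also $w_k\prec u\prec v$. Thus $w_k<v$, contradicting $w_k\leftrightarrow v$.

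Hence $w_{i+1}\to w_{i-1}$ is an edge, and $w_{i-1}\to w_{i+1}$ is not. Repeat the construction of the subpath in the opposite direction. It must again be the whole path, which now means $i=1$. This proves the claim.

By Lemma 5b, no MAG equivalent to $G$ has a collider path between $u$ and $v$ inside $W$. In particular some $w_i$ is a non-collider on our path in $G$. By Lemma 4a the claim applies, so $w_2$ is adjacent to $u$.

Let $G''\equiv G$ be any MAG. By the claim and Lemma 4a, $w_2,\dots,w_k$ are colliders on our path in $G''$. Since $v,w_k,\dots,w_2,u$ is not a collider path, $w_2\to u$ in $G''$. Since our path is not one either, $w_1\to u$ or $w_1\to w_2$ in $G''$. In the second case, ancestrality again gives $w_1\to u$.

So $w_1\to u$ is a directed edge of $\mathcal P$. Therefore $w_1\prec u$ and $w_1\sqsubseteq u$, contradicting $w_1\leftrightarrow u$ in $G_\pi$. ∎

**Lemma 8.** *The set $\operatorname{cl}(S)$ does not depend on the order of deletions. It is contained in every set $B\supseteq S$ that is ancestral in some MAG equivalent to $G$.*

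*Proof.* A free vertex stays free when the set shrinks. Let $C$ be the result of one exhaustive run, and consider any other sequence of deletions avoiding $S$. The first vertex of $C$ that it deletes would be free in $C$, which is impossible. So every such sequence leaves a superset of $C$. This proves the first claim.

For the second, delete $V\setminus B$ in reverse topological order of the given MAG. Each deleted vertex has no child in the current ancestral set, so it is free by Lemma 4a. ∎

**The formula for $D$.** Let a star rival $M$ with centre $y$ satisfy $x\perp y\mid Z$. Put $C=\operatorname{cl}(Z\cup\{x,y\})$. By Lemmas 6 and 8, $C\subseteq A$. Lemma 6 then gives $D(x,y,Z)=D\cap C$. It remains to show that
$$D\subseteq\operatorname{cl}(Z\cup\{x,y\}). \tag{5}$$

Let $\prec$ list $C$ in a topological order of $G'$, followed by the deleted vertices in reverse order of deletion. We check the hypotheses of Lemma 7.

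- For a deleted vertex $w$, the conditions on directed edges out of $w$ and on separators containing $w$ hold because $w$ was free.
- For $w\in C$, whenever $w$ is a proper ancestor of $s$ in $G'$, we have $w\prec s$ and $w\sqsubseteq s$. The conditions then follow from Lemma 4a applied to $G'$.

Thus $G_\pi\equiv G$. In $G_\pi$ the set $C$ is ancestral, and all neighbours of $y$ in $C$ are its parents. Delete from $G_\pi$ the edges $x'\to y$ with $x'\in D\cap C$, and call the result $M'$.

By Lemmas 6 and 3d, $Z$ separates each such $x'$ from $y$ in both $M'$ and $M$. So $M'$ is a MAG and a rival, and $M\le M'$ by Lemma 1. Maximality gives $M\equiv M'$. Their skeletons are therefore equal, which proves (5).

**Uniqueness.** Let critical rivals $M,M'$ both satisfy $x\perp y\mid Z$. If one of them lacks only the edge $xy$, it lies above the other by Lemma 1, so they are equivalent. If they are star rivals with the same centre, they have the same set $D$ and are equivalent by Lemmas 6 and 1.

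Finally, suppose $M$ has centre $y$ and $M'$ has centre $x$. Let $D$ belong to $M$, and take $x'\in D\setminus\{x\}$. By (5) and Lemmas 6 and 8, the set $A'=An_{M'}(x)$ contains $Z\cup\{x',y\}$. The set $A'\setminus\{x\}$ is ancestral in a MAG equivalent to $G$, so it contains $\operatorname{cl}(Z\cup\{x',y\})$. But (5), applied to $x'\perp_My\mid Z$, places $x$ in that set. This is a contradiction. ∎

### Proof of Proposition 4

An independence of $G$ holds in every rival, so consider $u\not\perp_Gv\mid Z$. Suppose it fails in $k$ critical rivals that lack a single edge and in $\ell$ star rivals.

Use the parameters of (B3), centred at $(0,I)$, as coordinates $\theta$ on $\mathcal N_G$. The polynomial $f=f_{uv|Z}(\Sigma_G)$ is nonzero and vanishes on the germs of all these rivals. Write $\operatorname{ord}f$ for the least degree of its monomials. We show that
$$k+\ell\le\operatorname{ord}f\le4(p-1).$$

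*First inequality.* By (2), the germ of the $i$th single-edge rival is the zero set in $\mathcal N_G$ of one minor $g_i$. We take the minor of a separator of size at most $r$ for its missing edge $e_i$. Its linear part is $\theta_{e_i}$, so $g_i$ can serve as a coordinate. It therefore divides every analytic germ that vanishes on its zero set.

By Proposition 3 and (B3), $g_i$ does not vanish identically on the germ of any other critical rival. Analytic germs on a manifold form an integral domain, so after division by $g_i$ the quotient still vanishes on the germs of the remaining rivals. Dividing successively gives
$$f=g_1\cdots g_k\,h,$$
where $h$ vanishes on the germ of each of the $\ell$ star rivals.

For such a rival $M$, the lowest-degree homogeneous part of $h$ vanishes on the tangent space $\{\theta_e=0:e\in F(M)\}$. Each of its monomials thus contains some $\theta_e$ with $e\in F(M)$.

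By Lemma 6, the same set $Z$ separates the ends of every missing edge of each of these star rivals. By Proposition 3, their sets $F(M)$ are therefore pairwise disjoint. Hence $\operatorname{ord}h\ge\ell$.

*Second inequality.* Let $K$ be the subgraph of $G$ consisting of a connecting path for $u,v$ given $Z$ and, for each vertex of $An_G(Z)\setminus Z$, the first edge of a shortest directed path to $Z$. It has at most $2(p-1)$ edges, and the path is still connecting in $K$.

Set the other edge parameters to zero and the diagonal of $\Omega$ to one. The restriction of $f$ is nonzero by (B3), since rescaling the variables normalizes that diagonal and multiplies the minor by a nonzero factor.

By the Cauchy–Binet formula, $f$ is a sum of products of one minor of $\Omega$ and two minors of $(I-\Lambda)^{-1}$. Since $\det(I-\Lambda)=1$, the latter are, up to sign, minors of $I-\Lambda$. So $f$ has degree at most two in each parameter. Its restriction has degree at most $4(p-1)$, which bounds $\operatorname{ord}f$. ∎

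### Proof of Theorem 1

The classes are nonempty by Proposition 2 and disjoint by Proposition 3.

**(a)** If $\mathbf T$ misses $\mathbf C_i$, then $M_i$ satisfies $\mathbf B\cup\mathbf T$, so this set is not complete.

Conversely, every graph $\equiv_rG$ satisfies $\mathbf B\cup\mathbf T$. Suppose some $M\not\equiv_rG$ does too. By Lemma 4a it is a rival, so it lies below a maximal rival $M'$. The independence hypotheses hold in $M'$ because $M'\le G$. The dependence hypotheses hold in $M'$ because $M\le M'$. Thus $M'$ is critical, and $\mathbf T$ misses its class.

**(b)** The upper bound follows from (a). Any complete set holds in $G$ and excludes every critical rival, so Proposition 4 gives the lower bound.

**(c)** By (B4), a MAG below $G$ that lacks only $xy$ is determined up to equivalence by the intersection of one separator of $x,y$ with $(N(x)\cup N(y))\setminus\{x,y\}$. This allows at most $4^{\Delta-1}$ rivals per edge.

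In a star rival, $Q$ separates each $x\in D$ from $y$, by Lemma 3d. By Lemma 1, the triple $(y,D,Q)$ determines the rival. This allows at most $3^\Delta$ rivals per centre. For $\Delta\ge1$,
$$\mu\le\tfrac12p\Delta\,4^{\Delta-1}+p\,3^\Delta\le p\Delta4^\Delta .$$
For $\Delta=0$ there are no rivals. ∎

### Proof of Corollary 1

By Theorem 1a, the conjunction of $\mathbf H^*$ is, up to a null set, the event that the $r$-PAG is $\mathcal P$. The displayed bound is the union bound. The classes are disjoint from each other and from $\mathbf B$, so the sum is minimized separately within each class. ∎

### Proof of Theorem 2

Define a DAG $G$ as follows.

- It has $2n$ sources $x_{i,0},x_{i,1}$, for $i\in\mathbb Z_n$.
- The vertex $c_i$ has as parents the four sources with first index $i-1$ or $i$. The vertex $c_*$ has all sources as parents.
- Each $c_j$, for $j\in\mathbb Z_n\cup\{*\}$, has a child $b_j$ with no other parent.
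- The vertex $y$ has all sources and all $b_j$ as parents.

The sources together with $b_j$ separate $c_j$ from $y$. Every other non-adjacent pair is separated by a parent set of size at most $2n$. So $G$ is $r$-closed for $r=2n+1$. Let $\mathcal P$ be its PAG.

**Order $r$.** For $\varepsilon\in\{0,1\}^n$, obtain $M_\varepsilon$ by deleting the edges $x_{i,\varepsilon_i}\to y$. The other $n$ sources and the $n+1$ vertices $c_j$ separate $y$ from each $x_{i,\varepsilon_i}$. So $M_\varepsilon$ is a rival.

Suppose a separation given $Z$, with $|Z|\le r$, holds in $M_\varepsilon$ but not in $G$. Restore the deleted edges one at a time. By Lemma 3c, for some $x=x_{i,\varepsilon_i}$ the set $Z_0=Z\setminus\{x,y\}$ separates $x$ from $y$ in an intermediate graph, and hence in $M_\varepsilon$.

The set $Z_0$ must contain $c_*$ or $b_*$, which opens the collider $c_*$. It must then contain all sources $x_{j,1-\varepsilon_j}$. Let $D\ni x$ be the set of sources outside $Z_0$. Let $J\subseteq\mathbb Z_n$ index the vertices $c_j$ with a parent in $D$. For each $j\in J$, the set $Z_0$ must contain $c_j$ or $b_j$. Therefore
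$$|Z_0|\ge1+(2n-|D|)+|J|=r+|J|-|D|.$$

The members of $D$ correspond to distinct edges of an $n$-cycle, and $J$ is the set of their endpoints. So $|J|\ge|D|$, with equality only if $|D|=n$. Hence $|D|=n$ and $Z=Z_0$, and the sources in $Z$ determine $\varepsilon$.

Each hypothesis of order at most $r$ that holds in $G$ thus excludes at most one $M_\varepsilon$. This gives $\tau_r(\mathcal P)\ge2^n$.

**Order $r+1$.** For every edge $e$, the DAG $G-e$ is $(r+1)$-closed:

- if $e$ joins a source to $y$, use the other $2n-1$ sources and the three remaining children of that source;
- if $e$ is $b_j\to y$, use $\{c_j\}$;
- otherwise, use the remaining parents of the head of $e$.

The skeleton of $G$ is bipartite, so the ends of $e$ have no common neighbour. By (B4), every MAG below $G$ that lacks only $e$ is equivalent to $G-e$. It is therefore a rival at order $r+1$.

A star rival would lie strictly below the graph $G'-(x\to y)$ for $x\in D$, which is such a MAG by Lemma 3d. So there are no star rivals, and $\mu\le|E|=O(n)$. Theorem 1b gives $\tau_{r+1}(\mathcal P)=O(n^3)$. ∎

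### Proof of Theorem 3

Every accepted graph is a rival satisfying $\mathbf B$. By the proof of Theorem 1a, it lies below a critical rival.

Conversely, every critical rival is equivalent to an accepted graph. For the first version this follows from Propositions 2 and 3, Lemma 6 and (B4). For the second it follows from the proof of Theorem 1c and (B4). Hence Step 3 keeps exactly the critical rivals, and Step 4 selects one member of each class.

The two versions make at most $4|E|\,T_r$ and $p\Delta4^\Delta$ tries, respectively. Step 1, each computation of $\operatorname{cl}$, and each try take polynomial time, by (B4) and (B5). By Lemma 1, two accepted graphs can be compared by checking one separator per non-adjacent pair. The total time is thus polynomial in $p$ and the number of tries. ∎
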